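# A Short Proof of the Lattice Theorem for Patterns of Equal Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern is a non-null word of constants and variables, and patterns are ordered by non-erasing substitution. Mukouchi proved that the patterns of one length $n$, taken up to renaming and with a bottom element added, form a lattice. The join is the longest minimal generalization. The meet is the shortest maximal instance, provided that a common instance of length $n$ exists. We derive this theorem, for every non-empty finite alphabet, from one observation: at a fixed length, the substitution order is reverse inclusion of equivalence relations. Both operations are obtained together and explicitly. We also give short proofs of two containment results from the same paper.

## 1. Introduction

A pattern is a non-null word whose symbols are constants or variables. Replacing its variables consistently by non-null words produces its instances, and the instances without variables make up its language. These languages originate in the work of Angluin[1] on inference from positive data.

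Plotkin[9] and Reynolds[10] studied the corresponding order on atomic formulas, where it gives a lattice. Patterns behave less well, since two of them can have several minimal generalizations and infinitely many maximal instances. The main result of Mukouchi[7] is that a lattice reappears when the length is fixed (Theorems 3.5 and 3.6 of [7], with the conclusion drawn from them).

The proof in [7] rests on four lemmas: one on merging variables, and three on the existence and length of extremal patterns. It obtains the join by contradiction, at the first position where two candidates differ. A second argument by contradiction then gives the meet.

The shortest alternative known to us treats a pattern as a term of depth one and applies anti-unification (Huet[5]; see the survey of Cerna and Kutsia[3]). One writes two patterns above each other and names a variable after each column that does not consist of a single repeated constant. Lange and Wiehagen[6] use such an operation for learning. One then constructs substitutions showing that the result is an upper bound and that it is the least one. The meet takes a further argument: either unification, or the join of all common instances.

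In this paper, we record only which positions of a pattern are equal to each other and which are equal to a constant. The join keeps the equalities common to the given patterns, and the meet imposes all of their equalities. The whole proof constructs one substitution, and it uses no induction, algorithm or extremal choice. For the join alone, the column construction is about as short. The saving is that the same lemma also delivers the meet, with a formula for it and a test for its existence.

The encoding itself is old. Words with variables are the parameter words of Graham and Rothschild[4], which Carlson and Simpson[2] handle as partitions. Equalities between positions also underlie unification in Paterson and Wegman[8] and subsumption in Shieber[12]. Our contribution is to reduce the theorem of [7] to this encoding. No result of these papers is assumed.

In Section 2, we fix the notation. In Section 3, we prove the lattice theorem, for any non-empty set of patterns of one length.

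Sections 4 and 5 are supplements, independent of Section 3. In Section 4, we reprove the description of containment by minimal generalizations (Theorems 5.3 and 5.4 of [7]). In Section 5, we reprove the containment criterion for regular patterns over at least three constants (Theorem 6.1 of [7]).

## 2. Preliminaries

Let $\Sigma$ be a non-empty finite set of constants, and let $X=\{x_1,x_2,\ldots\}$ be a set of variables disjoint from $\Sigma$. A *pattern* is an element of $(\Sigma\cup X)^+$. We write $|\pi|$ for the length of $\pi$ and $\pi[i]$ for its $i$-th symbol.

**Definition 2.1.** *A substitution is a homomorphism of $(\Sigma\cup X)^+$ into itself which fixes the constants. We write $\tau\le\pi$ iff $\tau=\pi\theta$ for some substitution $\theta$, and $\tau<\pi$ iff moreover $\pi\not\le\tau$.*

The relation $\le$ is reflexive and transitive. Since substitutions do not erase,

$$\tau\le\pi\ \Longrightarrow\ |\tau|\ge|\pi|. \tag{2.1}$$

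**Definition 2.2.** *Two patterns are variants iff they differ by a one-to-one renaming of variables. A pattern is canonical iff its variables, listed by first occurrence, are $x_1,\ldots,x_k$ for some $k\ge0$.*

Every pattern has exactly one canonical variant. Let $N$ be the set of canonical patterns, and $N_n$ the set of those of length $n$. Put $N_n'=N_n\cup\{\Omega\}$, where $\Omega$ is a new least element.

**Definition 2.3.** *Let $S$ be a non-empty set of patterns. A pattern $\rho$ is a generalization of $S$ iff $\rho\ge\pi$ for all $\pi\in S$, and an instance of $S$ iff $\rho\le\pi$ for all $\pi\in S$.*

*A generalization is minimal (an mg) iff no generalization lies strictly below it. An lmg is an mg of greatest length. An instance is maximal (an mi) iff no instance lies strictly above it. An smi is an mi of least length. The set of canonical mg's of $S$ is written $\mathrm{mg}\,S$.*

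Note that minimality and maximality refer to patterns of all lengths.

## 3. Equalities in a pattern, and the lattice $N_n'$

Fix $n\ge1$, and let $P$ be the disjoint union of $\{1,\ldots,n\}$ and $\Sigma$. We regard a pattern $\pi$ of length $n$ as a map on $P$ by putting $\pi[a]=a$ for $a\in\Sigma$.

**Definition 3.1.** *Put*

$$E(\pi)=\{(p,q)\in P\times P\mid \pi[p]=\pi[q]\}.$$

*An equivalence relation on $P$ is proper iff no class contains two distinct constants.*

Clearly $E(\pi)$ is a proper equivalence relation.

**Lemma 3.1.** *(1) For patterns $\pi,\tau$ of length $n$, $\tau\le\pi$ iff $E(\pi)\subseteq E(\tau)$.*

*(2) Every proper equivalence relation $R$ on $P$ equals $E(\pi)$ for a pattern $\pi$ of length $n$, which is unique up to variants.*

**Proof:** (1) As the lengths agree, a substitution taking $\pi$ to $\tau$ sends each variable of $\pi$ to a single symbol. So one exists iff the rule $\pi[p]\mapsto\tau[p]$ $(p\in P)$ is well defined, the points $p\in\Sigma$ ensuring that constants are fixed. The rule is well defined iff $E(\pi)\subseteq E(\tau)$.

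(2) The condition $E(\pi)=R$ says that $\pi$ labels each class containing a constant by that constant, and labels the remaining classes by distinct variables. Such a labelling exists because $R$ is proper, and only the names of the variables are left to choose. ∎

We write $\langle R\rangle$ for the canonical pattern given by (2). By the lemma, $E$ is an order-reversing isomorphism from $N_n$ onto the proper equivalence relations. In particular, $\le$ is a partial order on $N_n$.

**Theorem 3.2.** *Let $S$ be a non-empty subset of $N_n$. Let $I$ be the intersection of the relations $E(\pi)$ $(\pi\in S)$, and let $U$ be the least equivalence relation containing all of them.*

*(1) The relation $I$ is proper, and $\langle I\rangle$ is the least upper bound of $S$ in $N_n'$. Up to variants it is the only lmg of $S$.*

*(2) $S$ has an instance of length $n$ iff $U$ is proper. In that case $\langle U\rangle$ is the greatest lower bound of $S$ in $N_n'$, and up to variants it is the only smi of $S$. Otherwise the greatest lower bound is $\Omega$.*

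*Hence $N_n'$ is a lattice. The join of two patterns is their canonical lmg. Their meet is their canonical smi if they have a common instance of length $n$, and is $\Omega$ otherwise.*

**Proof:** The equivalence relation $I$ is proper, since it is contained in a proper one. By Lemma 3.1, for every pattern $\rho$ of length $n$,

$$\rho\text{ is a generalization of }S\iff E(\rho)\subseteq I\iff\rho\ge\langle I\rangle, \tag{3.1}$$

$$\rho\text{ is an instance of }S\iff E(\rho)\supseteq U\iff U\text{ is proper and }\rho\le\langle U\rangle. \tag{3.2}$$

This gives both bounds and the criterion in (2). Since $\Omega$ is comparable with every element, $N_n'$ is a lattice.

It remains to take the other lengths into account. By (2.1), every generalization of $S$ has length at most $n$. A generalization $\rho\le\langle I\rangle$ also has length at least $n$, so (3.1) gives $\rho\ge\langle I\rangle$. Thus $\langle I\rangle$ is an mg of the greatest possible length. Any lmg $\rho$ therefore has length $n$, and $\rho\ge\langle I\rangle$ by (3.1). Minimality gives $\rho\le\langle I\rangle$, so $E(\rho)=I$ and $\rho$ is a variant of $\langle I\rangle$.

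When $U$ is proper, the same argument with all inequalities reversed, and with (3.2) in place of (3.1), shows that $\langle U\rangle$ is the only smi up to variants. ∎

**Example 3.1.** *Let $\Sigma=\{a,b\}$, $\pi=x_1x_1ax_2$ and $\tau=bbx_1x_1$.*

| relation | classes | pattern |
|---|---|---|
| $E(\pi)$ | $\{a,3\},\{b\},\{1,2\},\{4\}$ | $x_1x_1ax_2$ |
| $E(\tau)$ | $\{a\},\{b,1,2\},\{3,4\}$ | $bbx_1x_1$ |
| $I$ | $\{a\},\{b\},\{1,2\},\{3\},\{4\}$ | join $x_1x_1x_2x_3$ |
| $U$ | $\{a,3,4\},\{b,1,2\}$ | meet $bbaa$ |

*For $x_1ax_2$ and $x_1bx_2$, the relation $U$ connects $a$ with $b$ through position $2$. Their meet is therefore $\Omega$, although they have the longer common instance $x_1abx_2$.*

## 4. The containment relation and mg's

The language of $\tau$ is $L(\tau)=\{w\in\Sigma^+\mid w\le\tau\}$.

**Definition 4.1.** *For $i\ge0$, let $C_i(\tau)$ be the set of words in $L(\tau)$ of length at most $|\tau|+i$. Let $D(\tau,\Sigma)$ be the set of minimal elements of $\{\pi\in N\mid L(\tau)\subseteq L(\pi)\}$.*

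Mukouchi[7] proves the next theorem by means of an ordering on sets of incomparable patterns. That ordering is not needed if minimal elements are taken last.

**Theorem 4.1.** *For every pattern $\tau$, $\mathrm{mg}\,C_i(\tau)=D(\tau,\Sigma)$ for all sufficiently large $i$.*

**Proof:** Let $G_i=\{\pi\in N\mid C_i(\tau)\subseteq L(\pi)\}$, the set of canonical generalizations of $C_i(\tau)$. Since $C_0(\tau)$ contains a word of length $|\tau|$, the set $G_0$ is finite by (2.1). So the chain $G_0\supseteq G_1\supseteq\cdots$ is eventually equal to its intersection, which is $\{\pi\in N\mid L(\tau)\subseteq L(\pi)\}$. Now take minimal elements. ∎

## 5. Regular pattern languages

**Definition 5.1.** *A pattern is regular iff no variable is repeated in it.*

We write $\pi[{<}p]$ and $\pi[{>}p]$ for the parts of $\pi$ before and after position $p$. These may be null, and we let the null word be related by $\le$ only to itself.

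We claim no novelty for the statement of the next lemma, or for the splicing in its case (i). We recall both from Sato, Mukouchi and Zheng[11]. We settle case (ii) by looking at a single position.

**Lemma 5.1.** *Let $\pi$ be regular, $\alpha,\beta\in(\Sigma\cup X)^*$ and $y\in X$. If $\alpha c\beta\le\pi$ for three distinct constants $c$, then $\alpha y\beta\le\pi$.*

**Proof:** For each of the three constants $c$, fix a substitution taking $\pi$ to $\alpha c\beta$. If for one of them the displayed $c$ lies in the image of a variable, change it to $y$ in that image. Since the variable occurs only once, this gives $\alpha y\beta\le\pi$.

Otherwise each displayed $c$ comes from a constant of $\pi$. So there are positions $i<j<k$, carrying three distinct constants, such that

$$\alpha\le\pi[{<}p]\quad\text{and}\quad\beta\le\pi[{>}p]\qquad(p=i,j,k). \tag{5.1}$$

(i) Suppose that $\pi[m]$ is a variable for some $m$ with $i<m<k$. Since $\alpha\le\pi[{<}k]$, some prefix $\alpha'$ of $\alpha$ satisfies $\alpha'\le\pi[{<}m]$. Since $\beta\le\pi[{>}i]$, some suffix $\beta'$ of $\beta$ satisfies $\beta'\le\pi[{>}m]$. Write $\alpha y\beta=\alpha'\gamma\beta'$, where $\gamma$ is non-null because it contains $y$. As $\pi$ is regular, the two substitutions can be combined with $\pi[m]:=\gamma$. Hence $\alpha y\beta\le\pi$.

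(ii) Suppose that $\pi[i],\ldots,\pi[k]$ are all constants. Put $s=j-i$ and $t=k-j$. By (5.1), the $s$-th symbol of $\alpha$ from the right equals both $\pi[j-s]$ and $\pi[k-s]$. Likewise, the $t$-th symbol of $\beta$ equals both $\pi[i+t]$ and $\pi[j+t]$. Since $k-s=i+t$,

$$\pi[i]=\pi[j-s]=\pi[k-s]=\pi[i+t]=\pi[j+t]=\pi[k].$$

But $\pi[i]\ne\pi[k]$, so this case does not occur. ∎

**Theorem 5.2.** *Let $\tau$ and $\pi$ be regular and $\sharp\Sigma\ge3$. Then the following are equivalent: (1) $L(\tau)\subseteq L(\pi)$, (2) $C_0(\tau)\subseteq L(\pi)$, (3) $\tau\le\pi$.*

**Proof:** Transitivity shows that (3) implies (1), and clearly (1) implies (2). We derive (3) from (2) by induction on the number of variables of $\tau$. If there is none, then $\tau\in C_0(\tau)\subseteq L(\pi)$.

Otherwise write $\tau=\alpha y\beta$ with $y\in X$. For each $c\in\Sigma$, the pattern $\alpha c\beta$ is regular and has fewer variables. Since $y$ occurs only once in $\tau$, we have $C_0(\alpha c\beta)\subseteq C_0(\tau)\subseteq L(\pi)$. By induction, $\alpha c\beta\le\pi$ for all $c\in\Sigma$, and Lemma 5.1 gives $\tau\le\pi$. ∎

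## 6. Conclusion

Up to renaming, a pattern of length $n$ is a partition of its positions and the constants in which distinct constants are kept apart. Among patterns of that length, generalizing refines the partition and instantiating coarsens it. Mukouchi's lattice theorem follows from this description and from the fact that a substitution cannot shorten a pattern.
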